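# The price of rebalancing only toward the target

Claude

*Autonomous unpublished manuscript*

We ask how much is lost in one-period mean-variance rebalancing, with proportional costs and no position limits, if every asset must end between its current weight and its target weight. The loss is measured by the worst ratio of the restricted optimum to the unrestricted one, over all current portfolios and costs. When cash is available, this ratio is exactly $1/(1-\rho_*^2)$ for every positive definite covariance matrix, where $\rho_*$ is the largest correlation between two long-short portfolios with no asset in common. We also find the exact ratio without cash, and extend both results to many periods with additive drift. We then let $m$ of the $n$ assets, chosen after the current portfolio is seen, break the rule. With cash, the worst one-period ratio over all $r$-factor models is exactly $(n-r)/(m-r+1)$ for $1\le r\le m<n$, and is infinite for $m<r<n$. We give the corresponding sharp result without cash, and a closed form for every $m$ when cash is available and the assets share one positive correlation.

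*Keywords:* Optimal portfolio rebalancing; Transaction costs; Canonical correlation; Factor models; Subset selection

*JEL Classification:* G11, C61

## 1. Introduction

Rebalancing is usually understood as selling overweight assets and buying underweight ones. Calendar rules and tolerance bands differ in when and how far they trade, but they typically leave each asset somewhere between its current weight and its target. A mean-variance optimizer need not do this. It may push a cheap asset away from its target, or through it, to hedge an expensive asset that it leaves alone.

Liu (2019) made this effect explicit. He solved the one-period problem for uncorrelated assets, a common correlation and a one-factor model. Uncorrelated assets with cash are never traded away from target, but his other cases contain such trades. In one example, an asset held at 5% with a target of 10% is sold down to −6.19%. An investment committee may well refuse that order. What does the refusal cost, and how much is recovered by approving a few such orders?

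Earlier work on rebalancing describes the optimal policy and its no-trade region, or compares it with particular heuristics (Leland 1999, Donohue and Yip 2003, Dybvig 2005, Mei, DeMiguel and Nogales 2016). There is also a related literature in statistics, because the problem with cash is a weighted lasso (Tibshirani 1996) in the vector of trades. Our rule shrinks each least-squares coefficient by a factor in $[0,1]$, much as in the garrote of Breiman (1995). Positive cone and diagonal dominance conditions are known to make the lasso path monotone (Efron *et al.* 2004, Duan *et al.* 2011; see also Meinshausen, Rocha and Yu 2007). These conditions identify cases in which the rule costs nothing. To our knowledge, the size of the loss in the remaining cases has not been determined.

**Our contributions.** Our first contribution is the exact worst-case price of the rule for every positive definite covariance matrix, with and without cash. The price is governed by a canonical correlation in the sense of Hotelling (1936). The same constants hold over many periods with additive drift, and the proof does not require solving the dynamic problem.

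Our second contribution is to evaluate the price in Liu's models. Uncorrelated assets without cash can have a large price. For a common positive correlation with cash, we obtain a closed form for every number of permitted exceptions.

Our third contribution is the sharp one-period trade-off between exceptions and loss in factor models. With cash and $r$ factors, $r$ exceptions bound the loss by a factor of $n-r$, whatever the loadings, volatilities and costs. Fewer exceptions give no uniform bound. We reduce the problem, including its transaction costs, to matrix subset selection, and then use the greedy removal of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013) in the regularized form of Dereziński and Warmuth (2018). The removal inequality is theirs. The reduction and the matching examples are new.

Section 2 sets up the problem and treats a general covariance matrix. Sections 3, 4 and 5 treat uncorrelated assets, a common correlation and factor models. Section 6 concludes. The longer proofs are in the appendix.

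## 2. An analytical approach to the price of the rule

There are $n\ge2$ risky assets. We use the following variables.

| Symbol | Meaning |
|---|---|
| $x_T,\ x_C,\ x$ | target, current and new portfolio weights |
| $V$ | positive definite covariance matrix |
| $tc,\ k$ | positive proportional costs and risk parameter |
| $d=x_C-x_T$ | deviation before trading, or *drift* |
| $y=x-x_T$ | deviation after trading |
| $c=k\cdot tc$ | scaled costs |

Write $\|y\|_V^2=y^\top Vy$. After multiplication by $k$, the objective of Liu (2019) is

$$f(y)=\tfrac12\|y\|_V^2+\sum_i c_i|y_i-d_i|. \tag{1}$$

With cash, every $y$ is feasible. Without cash, both $d$ and $y$ must sum to zero. A feasible $z$ is optimal exactly when

$$|(Vz)_i-\lambda_0|\le c_i,\qquad (Vz)_i-\lambda_0=\begin{cases}-c_i&\text{if }z_i>d_i,\\ \phantom{-}c_i&\text{if }z_i<d_i,\end{cases} \tag{2}$$

for all $i$ and some budget multiplier $\lambda_0$, which is zero with cash.

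Call asset $i$ an **exception** in $y$ if $y_i$ lies outside the closed interval between $0$ and $d_i$. An exception is either traded away from its target or traded past it. It is a purchase if $y_i>0$ and a sale if $y_i<0$.

Let $F(d,c)$ be the minimum of $f$. Let $F_m(d,c)$ be its minimum over the closed set of feasible portfolios with at most $m$ exceptions. The **price** of allowing only $m$ exceptions is

$$P_m(V)=\sup_{d\ne0,\ c>0}\frac{F_m(d,c)}{F(d,c)}$$

with cash. We write $\widetilde P_m(V)$ for the same supremum without cash. With cash, rescaling an asset or reversing its sign does not change the price.

The optimal portfolio has at most $n-1$ exceptions. Indeed, if every asset were an exception in $z$, then $(1-\eta)z$ would be feasible, with lower risk and smaller trades, for small $\eta>0$.

Our lower bounds make some assets expensive and the others cheap. We call this *freezing* the expensive set.

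**Lemma 2.1.** *Fix $d$, a set $S$ of assets and a closed set $X$ containing $d$. Put $c_i=1/\varepsilon$ on $S$ and $c_i=\varepsilon$ elsewhere. As $\varepsilon\to0$,*

$$\min_X f\ \longrightarrow\ \min\{\tfrac12\|y\|_V^2:\ y\in X,\ y_i=d_i\text{ for }i\in S\}.$$

*Proof.* Evaluating $f$ at a minimizer of the right side bounds the upper limit. Minimizers of the left side satisfy $f(y)\le f(d)=\frac12\|d\|_V^2$. They are therefore bounded, and their limit points lie in $X$ and agree with $d$ on $S$. This bounds the lower limit. ∎

### 2.1. Cash is available

Let $\rho_*(V)$ be the largest value of $a^\top Vb/(\|a\|_V\|b\|_V)$ over nonzero vectors $a,b$ with disjoint supports. For a single asset, put $\rho_*=0$. Let $z^S$ denote $z$ with its coordinates outside $S$ set to zero. Minimizing $\|a+tb\|_V^2$ over $t$ shows that

$$K(V):=\frac1{1-\rho_*(V)^2}=\max_{S,\ z\ne0}\frac{\|z^S\|_V^2}{\|z\|_V^2}. \tag{3}$$

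In the language of Banach spaces, $\sqrt K$ is the suppression constant of the basis of assets (Albiac and Kalton 2006).

**Theorem 2.2.** *With cash, $P_0(V)=K(V)$.*

*Proof.* Given any portfolio $z$, define its *clipped portfolio* $w$ by

$$w_i=\operatorname{median}(0,d_i,z_i). \tag{4}$$

It has no exceptions. Each $w_i$ lies between $d_i$ and $z_i$, so no trade is larger than in $z$. Each $w_i$ also lies between $0$ and $z_i$, so $w$ is a convex combination of the vectors $z^S$. By (3), $\|w\|_V^2\le K\|z\|_V^2$. Hence $f(w)\le Kf(z)$.

Conversely, let $S$ and $z$ attain (3). Take $d=z^S$ and freeze $S$. Under the rule, the assets outside $S$ must stay at target, so the limiting portfolio is $d$. Without the rule, $z$ is available. Lemma 2.1 gives $P_0\ge K$. ∎

*Permitting overshoots does not lower the price.* Suppose only trades away from target are forbidden. In the example just used, put $a=z^S$. For $i\notin S$, change $d_i$ to $-\eta s_i$, where $s_i\in\{-1,1\}$ and $s_i(Va)_i\ge0$. Every permitted $y$ that agrees with $a$ on $S$ has $s_iy_i\ge-\eta$ outside $S$. Thus

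$$\|y\|_V^2\ge\|a\|_V^2+2(Va)^\top(y-a)\ge\|a\|_V^2-2\eta\|Va\|_1 .$$

Letting $\eta\to0$ gives the price $K$ again.

*A strong common component forces a high price.* If $\lambda$ is the largest eigenvalue of the correlation matrix, then

$$P_0(V)\ge\frac{(\lambda+1)^2}{4\lambda}>\frac\lambda4 .$$

To see this, rescale to unit volatilities and put $L=(1+\rho_*)/(1-\rho_*)$. Vectors with disjoint supports satisfy $\|a+b\|_V^2\le L\|a-b\|_V^2$. A unit leading eigenvector has variance $\lambda$, and its average variance over all coordinatewise sign changes is one. So $1\le\lambda\le L$. Finally, $K=(L+1)^2/(4L)$ increases with $L\ge1$.

### 2.2. Cash is not available

Clipping can now violate the budget. Let $V^{(j)}$ be the covariance matrix of the other assets' returns in excess of asset $j$:

$$V^{(j)}_{il}=V_{il}-V_{ij}-V_{jl}+V_{jj},\qquad i,l\ne j.$$

**Theorem 2.3.** *Without cash, $\widetilde P_0(V)=\max_jK(V^{(j)})$.*

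*Proof.* Let $e_j$ be the $j$th unit vector and $\mathbf 1$ the vector of ones. The map $\pi_j(u)=u-(\mathbf 1^\top u)e_j$ balances the budget using asset $j$. It satisfies $\|\pi_j(u)\|_V=\|u_{-j}\|_{V^{(j)}}$, where $u_{-j}$ omits coordinate $j$.

Let $z$ be feasible and let $w$ be given by (4). The convexity argument of Theorem 2.2, applied to $V^{(j)}$, gives

$$\|\pi_j(w)\|_V^2\le K(V^{(j)})\|z\|_V^2\qquad\text{for every }j. \tag{5}$$

If $\mathbf 1^\top w=0$, take $y=w$. Otherwise assume $\mathbf 1^\top w>0$, the other sign being symmetric. Since $\mathbf 1^\top d=0$, total purchases $A=\sum_j(w_j-d_j)^+$ are at least $\mathbf 1^\top w$. Reduce all purchases proportionally:

$$\alpha_j=\frac{(w_j-d_j)^+}{A},\qquad y=w-(\mathbf 1^\top w)\alpha=\sum_j\alpha_j\pi_j(w).$$

Then $y$ is feasible and each $y_i$ lies between $d_i$ and $w_i$. So $y$ has no exceptions, and each $y_i$ lies between $d_i$ and $z_i$. By (5) and convexity, $\|y\|_V^2\le\max_jK(V^{(j)})\|z\|_V^2$. This proves the upper bound.

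For the lower bound, fix $j$. Choose a feasible $z$ and a set $S\not\ni j$ such that $z_{-j}$ and $S$ attain (3) for $V^{(j)}$. Take $d=\pi_j(z^S)$ and freeze $S$. The rule holds all assets outside $S\cup\{j\}$ at target, and the budget then forces $y=d$. Without the rule, $z$ is available. The limiting ratio is at least $K(V^{(j)})$. ∎

### 2.3. Many rebalancing dates

Suppose that at dates $t=1,2,\dots$ the deviation receives an increment $\delta_t$ that does not depend on the holdings. The increments may have any joint distribution, and they sum to zero across assets if there is no cash. A strategy selects a deviation $z_t$ using the information available at $t$. Its trade is $z_t-z_{t-1}-\delta_t$.

**Theorem 2.4.** *Let $P=P_0(V)$ with cash and $P=\widetilde P_0(V)$ without it. For every strategy $(z_t)$ there is a strategy $(y_t)$, with the same starting point and information, that never makes an exception and has these properties on every path:*

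1. *$\|y_t\|_V^2\le P\|z_t\|_V^2$ at every date.*
2. *In each asset, its cumulative turnover up to any date is at most that of $(z_t)$.*

*Hence the rule multiplies the optimal expected sum of the objectives (1), discounted or not, by at most $P$.*

*Proof.* At date $t$, apply the construction of Theorem 2.2 or 2.3 to $d_t=y_{t-1}+\delta_t$ and $z_t$. This gives the first property. Fix an asset, suppress its index, and put $g_t=|z_t-y_t|$. Since $y_t$ lies between $d_t$ and $z_t$,

$$|y_t-d_t|+g_t=|z_t-d_t|\le|z_t-z_{t-1}-\delta_t|+g_{t-1}.$$

Summing from $g_0=0$ gives the second property. A sum with nonincreasing discount weights is a nonnegative combination of partial sums, so the last claim follows. ∎

The one-period case shows that $P$ cannot be replaced by a smaller constant. The rest of the paper concerns one period.

## 3. Uncorrelated assets

### 3.1. Cash is available

Here $\rho_*=0$, so $P_0=1$. This agrees with Liu's solution.

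### 3.2. Cash is not available

Let $\sigma_i$ be the volatilities. Put $p_i=1/\sigma_i^2$ and $p_S=\sum_{i\in S}p_i$.

**Theorem 3.1.** *Let $V$ be diagonal, let $n\ge3$, and let $j$ be an asset of greatest volatility. Then*

$$\widetilde P_0(V)=1+\max_{S,S'}\frac{p_S\,p_{S'}}{p_j\sum_ip_i},$$

*where $S,S'$ partition the assets other than $j$. The supremum of $\widetilde P_m(V)$ over diagonal matrices is infinite for $m=0$, and equals $(n-2)/m$ for $1\le m\le n-2$.*

For the ten volatilities in Liu's Table 3, the formula gives $\widetilde P_0\approx18.8$. The budget constraint alone can therefore make the rule expensive, by forcing a volatile asset to offset a position that quieter assets could have offset.

## 4. Same positive pairwise correlation

**Theorem 4.1.** *Suppose cash is available and every pairwise correlation equals $\rho\in(0,1)$. For any volatilities and $0\le m\le n-1$,*

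$$P_m(V)=1+\frac{\rho^2\,\lfloor (n-m)^2/4\rfloor}{\bigl(1+(m-1)\rho\bigr)\bigl(1+(n-1)\rho\bigr)}. \tag{6}$$

In the worst case about $(n-m)/2$ assets are overweight and expensive, and the others are cheap and at target. For fixed $m$ and $\rho$, the price grows linearly in $n$. Table 1 shows that the first exception removes much of the loss when correlation is high.

**Table 1. Prices for ten assets with cash.**

| Exceptions $m$ | 0 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\rho=0.2$ | 1.45 | 1.29 | 1.19 | 1.12 | 1.05 |
| $\rho=0.5$ | 3.27 | 1.91 | 1.48 | 1.27 | 1.09 |
| $\rho=0.9$ | 23.25 | 2.78 | 1.75 | 1.38 | 1.12 |
| Supremum over one-factor models | ∞ | 9 | 4.5 | 3 | 1.8 |

*Notes: The first three rows use (6). The last row uses Theorem 5.2.*

## 5. Factor covariance matrix models

An $r$-factor model is a matrix $V=D+BB^\top$, where $D$ is diagonal with positive entries $D_i$ and $B$ is $n\times r$. Factor variances are absorbed into $B$.

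We start with one factor, $B=\beta$. Put $q_i=\beta_i^2/D_i$, $q_S=\sum_{i\in S}q_i$ and $Q=\sum_iq_i$.

**Theorem 5.1.** *In a one-factor model with cash:*

*(a) The price is*
$$P_0(V)=1+\max_S\frac{q_S(Q-q_S)}{1+Q}.$$
*Computing it exactly is NP-hard.*

*(b) Suppose no $\beta_i$ is zero, and let $\kappa$ be the ratio of the largest $c_i/|\beta_i|$ to the smallest. Then $F_0(d,c)\le\kappa F(d,c)$ for every $d$. No smaller function of $\kappa$ works for all such models.*

Part (b) shows that a large loss requires unequal costs per unit of factor exposure.

For the covariance matrix in Liu's Table 7, part (a) gives $P_0\approx8.73$. His particular costs and current weights are far from this worst case, but the loss is still material. The best portfolio without exceptions is approximately $(5,10,5,10.80,8.24,15,5,15,5,13.12)\%$. It raises his objective from 6.12 to 7.51 basis points, or by about 23%.

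### 5.1. Cash is available

Define the effective number of factors by

$$\nu=r-\operatorname{tr}(I+B^\top D^{-1}B)^{-1}\in[0,r].$$

**Theorem 5.2.** *With cash, every $r$-factor model satisfies*

$$P_m(V)\le\frac{n-\nu}{m+1-\nu}\qquad\text{whenever }\nu-1<m\le n-1. \tag{7}$$

*For $1\le r\le n-1$, the supremum over all $r$-factor models is*

$$\sup_VP_m(V)=\begin{cases}\infty,&0\le m<r,\\[1mm] \dfrac{n-r}{m-r+1},&r\le m\le n-1.\end{cases} \tag{8}$$

Thus one exception per factor is necessary and sufficient for a bound that is uniform over models. Guaranteeing a ratio $L>1$ takes exactly $r-1+\lceil(n-r)/L\rceil$ exceptions.

The following algorithm achieves (7). Write $b_i^\top$ for row $i$ of $B$.

**Algorithm 1**

1. Find the unrestricted optimum $z$ and its set $E$ of exceptions. If $|E|\le m$, return $z$.
2. Compute $w$ from (4). Put $v=z-w$, $u=B^\top w$, and
$$a_i=D_i+\frac{D_i|w_i|+c_i}{|v_i|}\qquad(i\in E).$$
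3. For $H\subseteq E$, define $M_H=I+\sum_{i\in H}b_ib_i^\top/a_i$ and $\varphi(H)=u^\top M_H^{-1}u$. Starting with $H=E$, repeatedly delete the asset whose deletion increases $\varphi$ least, until $|H|=m$.
4. Return $w+h$, where $h_i=-b_i^\top M_H^{-1}u/a_i$ on $H$ and $h_i=0$ elsewhere.

Step 2 treats the cost of a hedge as additional idiosyncratic variance. Step 3 then selects hedges in a purely quadratic problem.

### 5.2. Cash is not available

The budget acts as one more factor.

**Theorem 5.3.** *For $1\le r\le n-2$, the supremum over all $r$-factor models without cash is*

$$\sup_V\widetilde P_m(V)=\begin{cases}\infty,&0\le m\le r,\\[1mm] \dfrac{n-r-1}{m-r},&r<m\le n-1.\end{cases}$$

### 5.3. A list approved in advance

It would be convenient to approve a list of hedging assets once and for all. No list that is short enough to matter gives a uniform guarantee, even if it is chosen with knowledge of the covariance matrix and the costs.

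**Proposition 5.4.** *For every $n\ge2$ and $L>0$, there are a one-factor model with cash and a cost vector with the following property. For each list of at most $n-2$ assets, there is a drift $d$ such that every portfolio whose exceptions all lie on the list has objective at least $L\cdot F(d,c)$.*

By contrast, one exception chosen after the drift is seen guarantees a ratio of at most $n-1$ in the same model.

## 6. Concluding remarks

The worst-case cost of trading only toward the target is determined by how well one group of assets can hedge another. In factor models, the number of exceptions needed to control this cost is determined by the numbers of assets and factors.

Our prices are suprema over drifts and costs, and the extremal examples use very unequal costs. Theorem 5.1(b) limits the loss for less dispersed costs in the one-factor case. We have not determined the exact price for a fixed cost vector, or $P_m(V)$ for an arbitrary matrix when $m\ge1$. It also remains open whether Theorem 5.2 has a counterpart over many dates, where changing the set of hedges is itself costly.

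## Technical appendix

Theorem 3.1 is proved after Theorem 5.3, because it uses the factor-model results.

### Proof of Theorem 4.1

Rescale the assets so that $V=I+\mathbf 1\mathbf 1^\top/g$, where $g=(1-\rho)/\rho$. The claim becomes

$$P_m=1+\frac{\lfloor(n-m)^2/4\rfloor}{(g+m)(g+n)}. \tag{A1}$$

*Upper bound.* Let $z$ be optimal, with set of exceptions $E$. Put $N=|E|$ and $a=n-N\ge1$. We may assume $N>m$.

Put $C=-\mathbf 1^\top z/g$. By (2), a positive exception has $z_i=C-c_i$, which forces $C>0$. A negative exception forces $C<0$. After changing the sign of $d$ if necessary, all exceptions are therefore positive purchases. For $i\in E$,

$$w_i=\max(d_i,0),\qquad 0<v_i:=z_i-w_i\le z_i<C.$$

Let $H$ consist of $m$ exceptions with the largest $v_i$, and let $U=E\setminus H$. Put $\tau=\max_Uv_i$ and $\xi=\sum_Uv_i/\tau\le N-m$. Define

$$y_i=w_i\ \text{ on }U,\qquad y_i=z_i+\frac{\tau\xi}{g+m}\ \text{ on }H,\qquad y_i=z_i\ \text{ elsewhere}.$$

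This portfolio has at most $m$ exceptions. It differs from $z$ only on $E$, where $y_i\ge d_i$. The transaction costs are thus linear between $z$ and $y$, and (2) cancels the first-order change in $f$. Therefore

$$2\bigl(f(y)-f(z)\bigr)=\|y-z\|_V^2=\sum_Uv_i^2+\frac{\tau^2\xi^2}{g+m}\le\tau^2\,\frac{\xi(g+m+\xi)}{g+m}. \tag{A2}$$

We now bound three parts of $2f(z)$ from below, using $C>\tau$ and $\sum_Ev_i\ge\tau(m+\xi)$.

- The common risk term is $(\mathbf 1^\top z)^2/g=gC^2\ge g\tau^2$.
- Each $i\in E$ contributes $z_i^2+2c_i|z_i-d_i|\ge(z_i+c_i)v_i=Cv_i$. Together they contribute at least $\tau^2(m+\xi)$.
- The other $a$ coordinates sum to $-gC-\sum_Ez_i\le-\tau(g+m+\xi)$. Their squares sum to at least $\tau^2(g+m+\xi)^2/a$.

Hence $2f(z)\ge\tau^2(g+m+\xi)(g+m+\xi+a)/a$. Together with (A2), this gives

$$\frac{f(y)-f(z)}{f(z)}\le\frac{a\xi}{(g+m)(g+m+\xi+a)}\le\frac{a(N-m)}{(g+m)(g+n)}.$$

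The last step holds because the middle expression increases with $\xi$. The integers $a$ and $N-m$ sum to $n-m$, so their product is at most $\lfloor(n-m)^2/4\rfloor$.

*Lower bound.* The case $m=n-1$ is trivial. Otherwise freeze $a=\lfloor(n-m)/2\rfloor$ assets, with $d_i=1$ on them and $d_i=0$ elsewhere. If $l$ of the other assets may move, the least variance is $a+a^2/(g+l)$. The ratio of the values for $l=m$ and $l=n-a$ is

$$\frac{(g+m+a)(g+n-a)}{(g+m)(g+n)}=1+\frac{a(n-m-a)}{(g+m)(g+n)}.$$

This is (A1). ∎

### Proof of Theorem 5.1

(a) Fix $z$ on $S$ and minimize $\|z\|_V^2$ over its other coordinates. The result is

$$\sum_SD_iz_i^2+\frac{(\beta^\top z^S)^2}{1+Q-q_S}.$$

Also $\|z^S\|_V^2=\sum_SD_iz_i^2+(\beta^\top z^S)^2$. The ratio of the latter to the former is nondecreasing in $(\beta^\top z^S)^2/\sum_SD_iz_i^2$. By Cauchy–Schwarz, the maximum of this quantity is $q_S$. The largest ratio is therefore

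$$\frac{(1+q_S)(1+Q-q_S)}{1+Q}=1+\frac{q_S(Q-q_S)}{1+Q}.$$

Theorem 2.2 now gives the formula.

For positive integers $q_i$, take $\beta_i=1$ and $D_i=1/q_i$. Then $P_0=1+Q^2/(4(1+Q))$ exactly when some subset has sum $Q/2$. This is the NP-complete partition problem (Karp 1972).

(b) Reverse signs so that every $\beta_i>0$. Let $p=\min_ic_i/\beta_i$ and $c'=p\beta$, so that $c'\le c\le\kappa c'$. Let $z$ be optimal for the costs $c'$, and put $C=-\beta^\top z$.

By (2), $D_iz_i\ge\beta_i(C-p)$ for every $i$, with equality for purchases. A positive exception would give $C>p$. Every $z_i$ would then be positive, and so $C<0$, a contradiction. Negative exceptions are excluded symmetrically. Thus

$$F_0(d,c)\le\kappa F(d,c')\le\kappa F(d,c).$$

For sharpness, take $n=2$, $\beta=(M,M)$, $D=M^{-2}I$, $d=e_1$ and $c=(\kappa,1)$. The portfolio $(1,-1)$ gives $F\le1+M^{-2}$. The rule forces $y_2=0$, so

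$$F_0\ge\min_{0\le t\le1}\{\tfrac12M^2t^2+\kappa(1-t)\}\ge\kappa-\frac{\kappa^2}{2M^2}.$$

Let $M\to\infty$. ∎

### Reducing the number of exceptions

**Lemma A.1.** *Let $V=D+BB^\top$, with cash. Let $z$ be any portfolio with $N$ exceptions, and let $m\ge0$ be an integer with $\nu-1<m<N$. Steps 2–4 of Algorithm 1 give a portfolio $y$ with at most $m$ exceptions and*

$$f(y)\le\frac{N+1-\nu}{m+1-\nu}\,f(z).$$

*Proof.* The vector $v=z-w$ has support $E$. For any $h$ supported on $E$,

$$|w_i+h_i-d_i|\le|w_i-d_i|+|h_i|,\qquad (w_i+h_i)^2\le w_i^2+2|w_i||h_i|+h_i^2.$$

Both are equalities at $h=v$, because $w_i$ lies between $d_i$ and $z_i$ and also between $0$ and $z_i$. The standard bound $|h_i|\le\frac12(|v_i|+h_i^2/|v_i|)$, for $i\in E$, is an equality at $h=v$ as well. Consequently

$$f(w+h)\le G(h):=G_0+\tfrac12\sum_Ea_ih_i^2+\tfrac12\|u+B^\top h\|_2^2,\qquad G(v)=f(z), \tag{A3}$$

where

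$$G_0=\tfrac12w^\top Dw+\sum_ic_i|w_i-d_i|+\tfrac12\sum_E(D_i|w_i|+c_i)|v_i|\ge0.$$

The minimum of $G$ over vectors supported on $H$ is $G_0+\frac12\varphi(H)$. It is attained by the vector in step 4. In particular, $G_0+\frac12\varphi(E)\le f(z)$.

The removal estimate that follows is the single-vector form of Theorem 1 of Dereziński and Warmuth (2018). We include its proof. For $i\in H$, put $\ell_i=b_i^\top M_H^{-1}b_i/a_i<1$. Since $a_i\ge D_i$, we have $M_H\preceq I+B^\top D^{-1}B$, and so

$$\sum_H\ell_i=r-\operatorname{tr}M_H^{-1}\le\nu.$$

The Sherman–Morrison formula gives

$$\sum_{i\in H}(1-\ell_i)\bigl[\varphi(H\setminus\{i\})-\varphi(H)\bigr]=\sum_{i\in H}\frac{(b_i^\top M_H^{-1}u)^2}{a_i}=u^\top M_H^{-1}(M_H-I)M_H^{-1}u\le\varphi(H).$$

If $|H|=l>\nu$, the positive weights $1-\ell_i$ sum to at least $l-\nu$. Some deletion therefore multiplies $\varphi$ by at most $1+1/(l-\nu)$. The final set satisfies

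$$\varphi(H)\le\varphi(E)\prod_{l=m+1}^N\frac{l+1-\nu}{l-\nu}=\frac{N+1-\nu}{m+1-\nu}\,\varphi(E).$$

Since $G_0\ge0$, (A3) gives the bound on $f(w+h)$. Outside $H$ this portfolio equals $w$, so it has at most $m$ exceptions. ∎

### Proof of Theorem 5.2

Apply Lemma A.1 to the optimum, which has $N\le n-1$ exceptions. If $N\le m$, there is nothing to prove. This gives (7). The right side of (7) is nondecreasing in $\nu$, and $\nu\le r$, so the upper bound in (8) follows.

For the lower bound, call assets $2,\dots,r$ *special* and assets $r+1,\dots,n$ *ordinary*. For $M\ge1$, consider the $r$-factor model

$$\|y\|_V^2=M^2\Bigl(y_1+\sum_{i>r}y_i\Bigr)^2+M^2\sum_{i=2}^r(y_1+y_i)^2+M^{-2}\sum_{i\le r}y_i^2+\sum_{i>r}y_i^2.$$

Take $d=e_1$ and freeze asset 1. Setting the special assets to $-1$ and the ordinary assets to $-1/(n-r)$ gives variance $rM^{-2}+1/(n-r)$.

Now allow only $m$ exceptions. If a special asset is not an exception, it stays at zero and the variance is at least $M^2$. Otherwise $m\ge r-1$, and at most $m-r+1$ ordinary assets are nonzero. Applying Cauchy–Schwarz to $1=(1+\sum_{i>r}y_i)-\sum_{i>r}y_i$ gives

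$$\|y\|_V^2\ge\frac1{M^{-2}+m-r+1}.$$

Apply Lemma 2.1 and let $M\to\infty$. The ratio diverges if $m<r$. Otherwise its lower limit is at least $(n-r)/(m-r+1)$. ∎

### Proof of Theorem 5.3

*Upper bound.* This argument also covers $r=0$. Let $z$ be optimal without cash, with $N$ exceptions, and suppose $r<m<N$.

For $t>0$, append the column $\sqrt t\,\mathbf 1$ to $B$. This gives an $(r+1)$-factor problem with cash, whose objective is $f_t(y)=f(y)+\frac t2(\mathbf 1^\top y)^2$. Note that $f_t(z)=f(z)$. Lemma A.1, with $\nu\le r+1$, gives $y^t$ with at most $m$ exceptions and

$$f_t(y^t)\le\frac{N-r}{m-r}f(z).$$

The vectors $y^t$ are bounded, and $\mathbf 1^\top y^t\to0$ as $t\to\infty$. Any limit point is feasible without cash and has at most $m$ exceptions. Thus

$$F_m(d,c)\le\frac{N-r}{m-r}F(d,c). \tag{A4}$$

Now use $N\le n-1$.

*Lower bound.* Call assets $2,\dots,r+1$ special and assets $r+2,\dots,n$ ordinary. Consider

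$$\|y\|_V^2=M^2\sum_{i=2}^{r+1}(y_1-y_i)^2+M^{-2}\sum_{i\le r+1}y_i^2+\sum_{i>r+1}y_i^2.$$

Take $d=e_1-e_2$ and freeze asset 1. Setting the special assets to $1$ and the ordinary assets to $-(r+1)/(n-r-1)$ is feasible. It gives variance $(r+1)M^{-2}+(r+1)^2/(n-r-1)$.

Now allow only $m$ exceptions. If a special asset is not an exception, then $y_i\le0$ and the variance is at least $M^2$. Otherwise $m\ge r$, and at most $m-r$ ordinary assets are nonzero. The budget reads

$$\sum_{i=2}^{r+1}(1-y_i)-\sum_{i>r+1}y_i=r+1.$$

By Cauchy–Schwarz, $\|y\|_V^2\ge(r+1)^2/(rM^{-2}+m-r)$. Applying Lemma 2.1 and letting $M\to\infty$ proves both cases. ∎

### Proof of Theorem 3.1

For any $j$, the matrix $V^{(j)}=\operatorname{diag}(\sigma_i^2)_{i\ne j}+\sigma_j^2\mathbf 1\mathbf 1^\top$ is a one-factor model with $q_i=p_i/p_j$. Theorem 5.1(a) gives

$$K(V^{(j)})=1+\max_{S,S'}\frac{p_Sp_{S'}}{p_j\sum_ip_i}.$$

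Exchanging $j$ with a more volatile asset in $S$ or $S'$ cannot lower the numerator and lowers the denominator. Theorem 2.3 now gives the formula for $\widetilde P_0$.

Next we show that the optimum has at most $n-2$ exceptions. By (2), a positive exception forces $\lambda_0>0$, and a negative one forces $\lambda_0<0$. Suppose there is an exception. By symmetry we may assume that $\lambda_0>0$, so all exceptions are positive purchases.

The budget requires some asset to be sold. That asset is not an exception, and it has $\sigma_i^2z_i=\lambda_0+c_i>0$. The budget also requires some asset to have $z_i<0$, and this is a second asset that is not an exception. Hence $N\le n-2$, and (A4) with $r=0$ gives $\widetilde P_m\le(n-2)/m$ for $1\le m\le n-2$.

For the lower bound, take $V=\operatorname{diag}(M^{-2},M^2,1,\dots,1)$ and $d=e_1-e_2$, and freeze asset 1. Spreading the offsetting position over assets $3,\dots,n$ gives variance $M^{-2}+1/(n-2)$. With $m$ exceptions, at most $m$ of those assets are nonzero. Since $\sum_{i\ge2}y_i=-1$, Cauchy–Schwarz gives variance at least $1/(M^{-2}+m)$. Apply Lemma 2.1 and let $M\to\infty$. ∎

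### Proof of Proposition 5.4

For $M\ge1$, take $V=D+\mathbf 1\mathbf 1^\top$ with

$$D_1=M^{-4n},\quad c_1=M^{n+1},\qquad D_i=M^{-i},\quad c_i=M^i\quad(2\le i\le n).$$

A list of at most $n-2$ assets omits some $j\ge2$. Put $s=M^{2j}$ and $d=se_1$. The portfolio $s(e_1-e_j)$ gives

$$F(d,c)\le\tfrac12+\tfrac32M^{3j}\le2M^{3j}.$$

A portfolio whose exceptions lie on the list has $y_j=0$. If $|\mathbf 1^\top y|\ge s/2$, its factor risk alone contributes at least $M^{4j}/8\ge M^{3j+1}/8$ to $f$. Otherwise some asset $i\ne j$ is traded by at least $s/(2n)$. There are two cases.

- If $i=1$ or $i>j$, the transaction cost is at least $M^{3j+1}/(2n)$.
- If $2\le i<j$, the idiosyncratic risk contributes at least $M^{3j+1}/(8n^2)$.

In every case $f(y)/F(d,c)\ge M/(16n^2)$. Choose $M\ge\max(1,16n^2L)$. ∎
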